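# ON LATIN HYPERCUBE SAMPLES OPTIMIZED BY SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Latin hypercube is often improved before use by exchanging entries so as to lower a discrepancy. We develop the sampling theory of the resulting sample mean in fixed dimension, when the exchanges follow simulated annealing with gradual cooling to a final inverse temperature $\beta$. For the Metropolis rule and a class of quadratic criteria that includes the centered discrepancy, we allow $\beta=o(n^{1/2}/\log^3 n)$. For the wrap-around discrepancy and the logistic rule, $\beta$ may be as large as $n$ divided by a power of $\log n$.

In these ranges we obtain an asymptotic formula for the mean squared error of every square integrable integrand, and a central limit theorem for every bounded nonadditive one. For the latter, a single design gives asymptotically valid confidence intervals, which are asymptotically exact if the main effects have bounded variation. Up to logarithms, the error for smooth integrands can be made $n^{-3/4}$ with the centered discrepancy and, under periodicity, $n^{-1}$ with the wrap-around discrepancy.

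*AMS subject classifications.* Primary 62D05; secondary 62E20, 62G15, 65C05.

*Key words and phrases.* Central limit theorem, confidence regions, discrepancy, Latin hypercube sampling, simulated annealing.

## 1. Introduction

Latin hypercube sampling was introduced by McKay, Beckman and Conover (1979) for choosing the inputs of a computer experiment. Fix $d\ge2$, let $n\ge2$ and put $G=\{0,\dots,n-1\}^d$. A *design* is a list $X=(X_1,\dots,X_n)$ of rows $X_i\in G$ in which each column is a permutation of $\{0,\dots,n-1\}$. Let $U_1,\dots,U_n$ be independent, uniform on $[0,1]^d$ and independent of $X$. We estimate $\mu=\int_{[0,1]^d}f$ by

$$\hat\mu_n=n^{-1}\sum_{i=1}^n f(Y_i),\qquad Y_i=(X_i+U_i)/n .$$

In ordinary Latin hypercube sampling, $X$ has the uniform distribution $P_0$ on designs. Stein (1987) showed that then $n\operatorname{Var}\hat\mu_n\to\int f_{\rm rem}^2$, where $f_{\rm rem}$ is $f$ minus its best additive approximation. Owen (1992) proved a central limit theorem. Loh (1996) added a Berry–Esseen bound and empirical likelihood confidence regions. These regions are conservative, being asymptotically as large as under independent sampling.

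Loh motivates his regions by viewing a Latin hypercube as what remains of a random sample once unrepresentative outcomes are discarded. Practitioners discard much more. They exchange entries within columns, often by simulated annealing, until a measure of nonuniformity is small [Morris and Mitchell (1995), Jin, Chen and Sudjianto (2005), Damblin, Couplet and Iooss (2013)]. The columns are then dependent, and the results above no longer apply. This paper determines what such an optimization does to the distribution of $\hat\mu_n$.

Let $\mathscr V$ be the space of functions on $G$ that are orthogonal to all functions of a single coordinate. We consider criteria

$$H(X)=\frac{|S-v|^2}{2n},\qquad S=\sum_{i=1}^n\varphi(X_i).\tag{1}$$

Here $\varphi$ maps $G$ into a Hilbert space, every coordinate of $\varphi$ lies in $\mathscr V$, $|\varphi|\le1$ and $|v|\le1$. Both $\varphi$ and $v$ may depend on $n$. We write $K(x,y)=\varphi(x)\cdot\varphi(y)$.

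Every squared discrepancy from the uniform distribution on $G$ defined by a bounded positive semidefinite kernel is a multiple of (1) with $v=0$. Indeed, a design averages additive functions on $G$ exactly, so the feature map of the kernel can be projected onto $\mathscr V$ and rescaled. The centered and wrap-around discrepancies of Hickernell (1998a, b), computed at the cell centers, also have this form. For them $|v|$ is at most a constant times $n$ times the discrepancy of the full grid of centers, which is $O(1/n)$. In the wrap-around case $v$ is orthogonal to every $\varphi(x)$ and can be dropped.

Let $A$ be the Metropolis rule $A(z)=\min(1,e^{-z})$ or the logistic rule $A(z)=1/(1+e^z)$. Put $\ell=\log n$ and $T=\lceil10d^2n\ell\rceil$. The algorithm is as follows.

1. Choose $0=\beta_0\le\beta_1\le\dots\le\beta_L=\beta$ with $1\le L\le n$ and $\beta_l\le2\beta_{l-1}+1$. Draw the initial design from $P_0$.
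2. For $l=0,\dots,L$, make $T$ steps of the following kind. Choose a column $j$ and rows $i,i'$ independently and uniformly. Exchange the two entries with probability $A(\beta_l\Delta H)$, where $\Delta H$ is the change this would make in $H$.
3. Use the final design to compute $\hat\mu_n$.

Stage $0$ preserves $P_0$ and is included for convenience. Geometric cooling reaches any $\beta\le n$ in $O(n\ell^2)$ steps.

Regard $G$ as the group $\mathbb Z_n^d$. Let $e_k(x)=\exp(2\pi\mathrm i\,k\cdot x/n)$, and let $|k|_0$ count the nonzero coordinates of $k$. We work under either of two conditions, each of which defines an error parameter $\varepsilon$.

**(I)** $A$ is either rule and $H$ is any criterion (1). Put $\varepsilon=(1+\beta)\,\ell^3n^{-1/2}$.

**(II)** $A$ is the logistic rule, $v=0$ and $K(x,y)=\sum_{|k|_0\ge2}\lambda_ke_k(x-y)$. There are $\Lambda\ge1$ and $w:G\to[0,\infty)$ such that $w_k^2=\lambda_k$ for $|k|_0\ge2$ and $\sum_m w_mw_{k-m}\le\Lambda w_k$ for all $k$. Put $\varepsilon=\Lambda(1+\beta)^{1/2}\ell^3n^{-1/2}$.

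The wrap-around kernel satisfies the requirements of (II) with $\Lambda=O(\ell^d)$. It is a product of factors $3/2-|t|(1-|t|)$, whose discrete Fourier coefficients are $4/3+1/(6n^2)$ at $0$ and $[2n^2\sin^2(\pi k/n)]^{-1}$ elsewhere. Their square roots have order $(1+|k|)^{-1}$, where $|k|=\min(k,n-k)$. The convolution bound follows because $\max(|m|,|k-m|)\ge|k|/2$.

Section 2 gives, for small $\varepsilon$, a formula for the mean squared error that is uniform over $L^2$ (Theorem 1) and a normal approximation for bounded $f$ (Theorem 2). Both rest on a linearization of the algorithm, which is proved in Section 3. Section 4 constructs confidence regions from one design (Theorem 3). The Appendix proves four auxiliary lemmas. We do not treat annealing continued to zero temperature, selection of the best design visited, or singular criteria such as maximin distance. We do not know whether the range of $\beta$ in (I) is the largest possible.

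We know of no earlier variance formula or limit theorem for annealed Latin hypercubes. Owen (1994) explained how lowering column correlations suppresses the bilinear part of $f$. The central limit theorems of Loh (2003, 2008) and He and Qian (2014) concern nets and orthogonal arrays. Rouault, Bardenet and Maïda (2024) study kernel Gibbs measures without the Latin constraint. They prove concentration at the rate $n^{-1/2}$ and name a central limit theorem as a goal. Errors near $n^{-1}$ are attained by other constructions, such as those of Dwivedi and Mackey (2024) and Bansal and Jiang (2024), and scrambled nets do better still for smooth $f$. Owen (2025) surveys the difficulty of estimating the error of randomized quasi-Monte Carlo rules.

Two of our ideas have precedents. The operator $(I+\beta K)^{-1}$ below is familiar from mean field theory at fixed temperature [Ben Arous and Brunaud (1990)], and a variance bound of the same ridge regression form holds for the design of Harshaw, Sävje, Spielman and Zhang (2024). The control of a random walk by a linear restoring force is central to Alweiss, Liu and Sawhney (2021). Here that force is not built into the algorithm and has to be extracted from it.

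Below, $c$ and the constants in $O(\cdot)$ depend only on $d$, while $c^*$ may also depend on $f$. Functions on $G$ are identified with step functions on the cube. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the relevant uniform probability measure. Under either condition $(1+\beta)\ell^6/n\le\varepsilon^2$, so a small $\varepsilon$ forces $n$ to be large.

## 2. Variance and convergence to normality

Let $f_G$ be the function of cell averages of $f$, and let $\Pi$ be the orthogonal projection onto $\mathscr V$. The kernel acts on $\mathscr V$ by $Kg(x)=\langle K(x,\cdot),g\rangle$, and $0\le K\le I$. For $g\in\mathscr V$ put $Q_b=I+bK$ and $\sigma_b^2(g)=\langle g,Q_b^{-1}g\rangle$. If $b>0$, then

$$\sigma_b^2(g)=\min_\omega\{\|g-\omega\cdot\varphi\|^2+|\omega|^2/b\}.\tag{2}$$

Define
$$\sigma^2(f)=\|f-f_G\|^2+\langle\Pi f,(I+\beta K)^{-1}\Pi f\rangle .$$
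Since $f-f_G+\Pi f$ differs from $f$ by an additive function,

$$(1+\beta)^{-1}\|f_{\rm rem}\|^2\le\sigma^2(f)\le\|f-f_G\|^2+\|\Pi f\|^2\le\|f\|^2.\tag{3}$$

**THEOREM 1.** *There is $c_0>0$, depending only on $d$, such that if* (I) *or* (II) *holds with $\varepsilon\le c_0$, then for every $f\in L^2$,*

$$|nE(\hat\mu_n-\mu)^2-\sigma^2(f)|\le c\varepsilon\sigma^2(f),\qquad |E\hat\mu_n-\mu|\le c\varepsilon\sigma(f)n^{-1/2}.$$

*Under* (II), *$\hat\mu_n$ is unbiased.*

The third expression in (3) tends to Stein's variance. So in these ranges annealing is asymptotically harmless, whatever the integrand and the criterion.

For the two standard discrepancies, call $f$ *smooth* if it is Lipschitz and lies in the reproducing kernel Hilbert space of the discrepancy. This includes all $C^d$ functions in the centered case and all periodic $C^d$ functions in the wrap-around case.

**COROLLARY 1.** *Use the centered or wrap-around discrepancy, and let $\beta\to\infty$ and $\varepsilon\to0$. Then $E(\hat\mu_n-\mu)^2=o(1/n)$ for every $f\in L^2$, and $E(\hat\mu_n-\mu)^2\le c^*/(n\beta)$ for smooth $f$.*

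PROOF. For smooth $f$, let $f^\circ$ be the step function of its values at the cell centers. Then $\|f-f^\circ\|\le c^*/n$, and $\Pi f^\circ=\omega\cdot\varphi$ with $|\omega|\le c^*$. Hence (2) gives $\sigma(f)\le c^*\beta^{-1/2}$. Smooth functions are dense in $L^2$, and $\sigma$ is a seminorm bounded by $\|\cdot\|$. □

For smooth $f$, the choice $\beta=n^{1/2}\ell^{-4}$ under (I) gives root mean squared error at most $c^*n^{-3/4}\ell^2$. For the wrap-around discrepancy under (II), the choice $\beta=n\ell^{-2d-8}$ gives $c^*n^{-1}\ell^{d+4}$.

**THEOREM 2.** *Under the assumptions of Theorem 1, if $f$ is bounded and $\sigma(f)>0$, then*

$$\sup_x\left|P\left\{\frac{n^{1/2}(\hat\mu_n-\mu)}{\sigma(f)}\le x\right\}-\Phi(x)\right|\le c\,\theta^{1/5},\qquad\theta=\varepsilon+\frac{\|f\|_\infty}{\sigma(f)n^{1/2}}.$$

By (3), $\theta\le c^*\varepsilon$ for every bounded nonadditive $f$. No smoothness is required.

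We prepare for the proofs. Let $X^0,\dots,X^N$ be the successive designs, where $N=(L+1)T$. Let $b(s)$ be the inverse temperature of step $s$, which leads from $X^{s-1}$ to $X^s$, and put $b(0)=0$. Write $\nu(g)=\sum_ig(X_i)$, and $\nu_t(g)$ when $X=X^t$.

For $x,y\in G$, let $x',y'$ result from exchanging their $j$th coordinates, and put
$$D_jg(x,y)=g(x')+g(y')-g(x)-g(y).$$
For a function $\Psi$ on $G^2$, let $\mathbb P\Psi$ be its average and let $\mathbb P_n\Psi=n^{-2}\sum_{i,i'}\Psi(X_i,X_{i'})$. Let $M_j$ average over coordinate $j$, and put

$$\alpha=A(0),\qquad B=\frac{2\alpha}{d}\sum_{j=1}^d(I-M_j),\qquad U(g)=\frac1d\sum_{j=1}^d\mathbb P_n(D_jg)^2 .$$

The operator $B$ preserves $\mathscr V$, and its eigenvalues there lie in $[2/d,2]$. For $g,h\in\mathscr V$,

$$\mathbb P_nD_jg=-\frac2n\,\nu((I-M_j)g),\qquad\mathbb P(D_jg\,D_jh)=4\langle(I-M_j)g,h\rangle.\tag{4}$$

The first identity holds because column $j$ is a permutation. For the second, symmetry turns the left side into $-4\mathbb P[g(x)D_jh(x,y)]$, and the average of $D_jh$ over $y$ is $-(I-M_j)h(x)$.

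Consider a step from $X$ at inverse temperature $b$. The proposed change in $bH$ is $z_j(X_i,X_{i'})$, where

$$z_j=D_jh+q_j,\qquad h=\frac bn(S-v)\cdot\varphi,\qquad q_j=\frac b{2n}|D_j\varphi|^2\le\frac{8b}n .$$

Define the remainder $R(g)$ by writing the expected change in $\nu(g)$ as

$$\frac1d\sum_j\mathbb P_n[D_jg\,A(z_j)]=-\frac1n\nu(Q_bBg)+R(g).\tag{5}$$

Let $R_s(g)$ be its value at step $s$. Put $\xi_s(g)=\nu_s(g)-E[\nu_s(g)\mid X^{s-1}]$ and $V_s(g)=E[\xi_s(g)^2\mid X^{s-1}]$.

Given $u\in\mathscr V$ and $t_0<t$, define nonrandom functions by $u_t=u$ and $u_{s-1}=(I-Q_{b(s)}B/n)u_s$. Telescoping (5) gives

$$\nu_t(u)=\nu_{t_0}(u_{t_0})+\sum_{s=t_0+1}^t\xi_s(u_s)+\sum_{s=t_0+1}^tR_s(u_s).\tag{6}$$

The following proposition and all the lemmas are stated under the assumptions of Theorem 1.

**PROPOSITION 1.** (a) *With probability at least $1-n^{-20d}$, $\max_j\|z_j\|_\infty\le c\varepsilon/\ell$ at every step.*

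(b) *If $t=N$ and $t_0=N-T$ in* (6), *then $E[\sum_sR_s(u_s)]^2\le c\varepsilon^2n\sigma_\beta^2(u)$.*

The next two lemmas are proved in the Appendix. Lemma 2 uses part (a) of Proposition 1 but not part (b).

**LEMMA 1.** *Let $0\le b\le\beta$, $g\in\mathscr V$ and $g_m=(I-Q_bB/n)^mg$. For $m\le T$,*

$$\sigma_b(g_m)\le\sigma_b(g),\qquad\|g_m\|_\infty\le\|g\|_\infty+c\ell b^{1/2}\sigma_b(g),\qquad\|g_T\|_\infty\le n^{-2}\sigma_b(g).$$

*With sums over $0\le m<T$,*

$$\sum2\langle g_m,Bg_m\rangle=(1+O(\varepsilon))n\sigma_b^2(g),\qquad\sum\|g_m\|^2\le cn\sigma_b^2(g),\qquad\sum\|g_m\|\le cn\sigma_b(g).$$

**LEMMA 2.** *Let $N-T\le t\le N$ and $r\le4$. Any $r$ distinct rows of $X^t$ have density $1+O(\varepsilon)$ with respect to the uniform distribution on $G^r$, except where two of them agree in a coordinate, and there the density is zero. For $g\in\mathscr V$ we have $EU(g)\le c\|g\|^2$ at time $t$. For $N-T<s\le N$,*

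$$|EV_s(g)-2\langle g,Bg\rangle|\le c\varepsilon\|g\|^2,$$
$$E[V_s(g)-2\langle g,Bg\rangle]^2\le c\left(\varepsilon\|g\|^4+\|g\|^2\|g\|_\infty^2/n\right).$$

PROOF OF THEOREM 1. Write $\sigma=\sigma(f)$. A design averages the additive part of $f_G$ exactly, so

$$n(\hat\mu_n-\mu)=\nu_N(\Pi f)+\sum_i[f(Y_i)-f_G(X_i^N)].$$

Apply (6) with $u=\Pi f$, $t=N$ and $t_0=N-T$. This gives $n(\hat\mu_n-\mu)=\mathscr M+\mathscr R$, where $\mathscr M$ is the martingale whose differences are the $\xi_s(u_s)$ followed by the $n$ terms $f(Y_i)-f_G(X_i^N)$. By Proposition 1(b) and Lemma 1,

$$E\mathscr R^2\le c\varepsilon^2n\sigma^2.\tag{7}$$

Let $\varsigma(x)$ be the variance of $f$ within cell $x$. Its average is $\bar\varsigma=\|f-f_G\|^2$. The predictable variation of $\mathscr M$ is
$$V=\sum_sV_s(u_s)+\sum_i\varsigma(X_i^N).$$
Lemmas 1 and 2 give $E\mathscr M^2=EV=(1+O(\varepsilon))n\sigma^2$. Together with (7) this proves both bounds.

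Under (II), the law of the whole trajectory is invariant under adding a fixed element of $G$ to every row. Each $Y_i$ is therefore uniform, and $\hat\mu_n$ is unbiased. □

PROOF OF THEOREM 2. We may assume $\theta\le1$. Since $\|\Pi f\|_\infty\le2d\|f\|_\infty$, Lemma 1 bounds every $\|u_s\|_\infty$, and every difference of $\mathscr M$, by $c\theta\sigma n^{1/2}$. The fourth moments of the differences thus sum to at most $c\theta^2n^2\sigma^4$.

The density bounds for one and two rows give

$$E\Big[n^{-1}\sum_i\varsigma(X_i^N)-\bar\varsigma\Big]^2\le c\left(\varepsilon\bar\varsigma^2+\|f\|_\infty^2\bar\varsigma/n\right).$$

Minkowski's inequality and Lemmas 1 and 2 now yield $E(V-n\sigma^2)^2\le c\theta n^2\sigma^4$.

Heyde and Brown (1970) proved that a martingale with variance $1$, differences $\zeta_i$ and predictable variation $V'$ is within Kolmogorov distance $c[\sum E\zeta_i^4+E(V'-1)^2]^{1/5}$ of $\Phi$. For the standardized $\mathscr M$ this is at most $c\theta^{1/5}$. Changing the normalization to $\sigma n^{1/2}$ costs $c\varepsilon$. Adding $\mathscr R$ costs $c\varepsilon^{2/3}$, by (7) and Chebyshev's inequality. □

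## 3. Linearization of the exchange algorithm

This section proves Proposition 1. Exchanging the $j$th coordinates of $x$ and $y$ changes the sign of $D_jg$ and preserves $q_j$. Hence $\mathbb PD_jg=\mathbb P[D_jg\,A(q_j)]=0$. It follows from (4) and (5) that

$$R(g)=\frac1d\sum_j\left[R_j'(g)+R_j''(g)\right]+\frac bn\langle Bg,v\cdot\varphi\rangle,\tag{8}$$

where

$$R_j'(g)=(\mathbb P_n-\mathbb P)\big[D_jg\,\{A(z_j)-\alpha\}\big],$$
$$R_j''(g)=\mathbb P\big[D_jg\,\{A(z_j)-A(q_j)+\alpha D_jh/2\}\big].$$

In stage $0$, $h$, $z_j$ and $R$ all vanish. Afterwards the difficulty is that $z_j$ depends on the same design that defines $\mathbb P_n$. Under (I) we bound $R_j'$ uniformly in $h$ for an ordinary Latin hypercube, and then transfer the bound to the annealed design.

**LEMMA 3.** *For every real $\Psi$ on $G^2$ and every $t\ge1$,*

$$P_0\left\{|(\mathbb P_n-\mathbb P)\Psi|>c\left(\|\Psi\|(t/n)^{1/2}+\|\Psi\|_\infty t/n\right)\right\}\le2e^{-t}.$$

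*Moreover $P_0\{H>H_0\}\le n^{-40d}$, where $H_0=c_1\ell$ and $c_1$ depends only on $d$.*

**LEMMA 4.** *Let $\tau=\min\{t:H(X^t)>H_0\}$. Then $P\{\tau\le N\}\le(N+1)n^{-40d}$. For every set $\mathscr A$ of designs,*
$$P\{X^t\in\mathscr A,\ \tau>t\}\le e^{b(t)H_0}P_0(\mathscr A).$$

PROOF. Let $p_t$ be the density of $P\{X^t\in\cdot\,,\ \tau\ge t\}$ with respect to $P_0$. We claim that $p_t\le e^{b(t)(H_0-H)}$. This holds for $t=0$. If it holds for $t$, then
$$p_t\,1\{H\le H_0\}\le e^{b(t+1)(H_0-H)},$$
because $b(t+1)\ge b(t)$. Both rules satisfy $A(z)=e^{-z}A(-z)$, so the right side is the density of an invariant measure for step $t+1$. The claim follows.

It gives the second assertion, and also $P\{\tau=t\}\le P_0\{H>H_0\}$. □

**LEMMA 5.** *Assume* (I). *Let $0\le b\le\beta$, $g\in\mathscr V$ and $\eta_b=\ell[(1+b)/n]^{1/2}$. Outside a set of designs of $P_0$-probability at most $e^{-bH_0}n^{-40d}$,*

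$$U(g)\le c\left[\|g\|^2+(1+b)\ell\|g\|_\infty^2/n\right],\tag{9}$$

*and, provided that $H\le H_0$ and $\|h\|_\infty\le\eta_b$,*

$$|R(g)|\le c(1+b)\ell^2n^{-1}\left[\|g\|^2+U(g)\right]^{1/2}.\tag{10}$$

Lemmas 3 and 5 are proved in the Appendix.

PROOF OF PROPOSITION 1 UNDER (I). Fix a step $s$ and a nonrandom $g$. By Lemma 4, the probability that $\tau>N$ and $X^{s-1}$ lies in the exceptional set of Lemma 5 for $b=b(s)$ is at most $n^{-40d}$.

We show by induction that, outside a small event, $\|h\|_\infty\le\eta_{b(s)}$ at every step $s$. Suppose that this holds through step $t$, and that step $t+1$ belongs to stage $l\ge1$. Put $b=\beta_l$. For $x\in G$ let $u=K(x,\cdot)$. At step $t+1$,
$$|h(x)|\le(b/n)\left(|\nu_t(u)|+1\right).$$
Also $\|u\|_\infty\le1$, and $\sigma_b^2(u)\le2/(1+b)$ by (2).

Apply (6) with $t_0=(l-1)T$. The cooling schedule gives $Q_{\beta_l}\le2Q_{\beta_{l-1}}$, so $\sigma^2_{\beta_{l-1}}\le2\sigma_b^2$. Lemma 1, used in each of the two stages, yields

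$$\sum_s\|u_s\|^2\le\frac{cn}{1+b},\qquad\|u_s\|_\infty\le c\ell,\qquad|\nu_{t_0}(u_{t_0})|\le1 .$$

Assume that $\tau>N$ and that no exceptional event occurs for the pairs $(s,u_s)$. Since $(1+b)\ell^3\le n^{1/2}$, (9) gives

$$\sum_sV_s(u_s)\le\sum_sU(u_s)\le c\left[\frac n{1+b}+(1+b)\ell^4\right]\le\frac{cn}{1+b},$$

where $U(u_s)$ is evaluated at $X^{s-1}$. By (10), the induction hypothesis and the Cauchy–Schwarz inequality,

$$\sum_s|R_s(u_s)|\le c(1+b)^{1/2}\ell^{5/2}\le c[n/(1+b)]^{1/2}.$$

We use the inequality of Freedman (1975). If a martingale has differences bounded by $a$, the probability that its modulus exceeds $y$ while its predictable variation is at most $V$ does not exceed $2\exp\{-y^2/[2(V+ay)]\}$. Here it gives $|\sum_s\xi_s(u_s)|\le c[n\ell/(1+b)]^{1/2}$, outside a further event of probability $n^{-40d}$. Thus
$$|h(x)|\le c[(1+b)\ell/n]^{1/2}\le\eta_b,$$
which completes the induction.

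There are at most $n^{d+5}$ triples $(t,x,s)$, so the excluded events have total probability at most $n^{-20d}$. Since $\|z_j\|_\infty\le c\eta_b\le c\varepsilon/\ell$, part (a) follows.

For (b), let $s$ be in the last stage and let $g\in\mathscr V$. Then (10) holds at step $s$ with probability at least $1-2n^{-20d}$. In all cases (5) gives $|R_s(g)|\le cn^d\|g\|$. By Lemma 2,
$$[ER_s(g)^2]^{1/2}\le c(1+\beta)\ell^2\|g\|/n .$$
Now sum with $g=u_s$, using $\sum_s\|u_s\|\le cn\sigma_\beta(u)$. □

When $\beta$ exceeds $n^{1/2}$, the change of measure in Lemma 4 costs too much. Under (II) we follow the Fourier coefficients of the design instead.

PROOF OF PROPOSITION 1 UNDER (II). Extend all linear maps to complex functions. For $|k|_0\ge2$, put $n_k=n/(1+b\lambda_k)$. Then $Q_bBe_k/n=r_ke_k$ with $r_k=|k|_0/(dn_k)$.

Call a design *$b$-regular* if $|\nu(e_k)|\le\ell n_k^{1/2}$ whenever $|k|_0\ge2$. Put $\eta=\Lambda\ell[(1+b)/n]^{1/2}\le\varepsilon/\ell^2$. We claim that a $b$-regular design satisfies

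$$\|z_j\|_\infty\le5\eta,\qquad|R(e_k)|\le c\eta\ell\,n_k^{-1/2}.\tag{11}$$

For $\Psi=\sum\hat\Psi(m,m')\,e_m\otimes e_{m'}$, define
$$[\Psi](k)=\sum_{m+m'=k}|\hat\Psi(m,m')| .$$
Then $[\Psi\Psi']\le[\Psi]*[\Psi']$, where $*$ is convolution on $G$. Also $[D_je_m]$ is supported at $m$ and has mass at most $4$. Since $h=(b/n)\sum_m\lambda_m\nu(e_{-m})e_m$, regularity gives
$$[D_jh]\le4\ell(b/n)^{1/2}w .$$
Further, $q_j=(b/2n)\sum_m\lambda_m|D_je_m|^2$ and $\sum_m\lambda_m\le1$. So $[q_j]$ is supported at $0$ and has mass at most $8b/n\le\eta$. Summing the convolution condition gives $\sum_mw_m\le\Lambda$. Hence $[z_j]$ has mass at most $5\eta$, which proves the first part of (11).

The logistic rule has the expansion $A(z)=1/2-z/4+\sum_{r\ge3}a_rz^r$ with $|a_r|\le1$. Therefore the Fourier coefficients of $D_je_k\{A(z_j)-1/2\}$ have absolute sum at most $c\eta$. For $(m,m')\ne(0,0)$,
$$|\mathbb P_n(e_m\otimes e_{m'})|=|\nu(e_m)\nu(e_{m'})|/n^2\le\ell n^{-1/2},$$
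by regularity and because $\nu(e_m)=0$ when $|m|_0=1$. Thus $|R_j'(e_k)|\le c\eta\ell n^{-1/2}$.

The expression in braces in $R_j''$ is $\Psi=\sum_{r\ge3}a_r\{(D_jh+q_j)^r-q_j^r\}$. The binomial theorem and the convolution condition give

$$[\Psi]\le4\ell(b/n)^{1/2}w\sum_{r\ge3}r(5\eta)^{r-1}.$$

Hence $|R_j''(e_k)|\le4[\Psi](-k)\le c\eta^2\ell(b\lambda_k/n)^{1/2}$. This proves (11).

We next show by induction that each step $s$ after stage $0$ starts from a $b(s)$-regular design. Let step $t+1$ belong to stage $l\ge1$, put $b=\beta_l$, and apply (6) with $u=e_k$ and $t_0=(l-1)T$. Then $u_s=\gamma_se_k$ with $0\le\gamma_s\le(1-r_k/2)^{t-s}$. In particular $\sum\gamma_s^2\le\sum\gamma_s\le cn_k$.

The first term of (6) has modulus at most $1$. By (11) and the induction hypothesis, the remainders contribute at most $c\eta\ell n_k^{1/2}$. Since $|\xi_s(u_s)|\le8\gamma_s$, Azuma's inequality bounds the martingale by $c(\ell n_k)^{1/2}$ outside an event of probability $n^{-40d}$. The total is less than $\ell n_k^{1/2}$. A union bound over $t$ and $k$ proves (a).

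For (b), take $b=\beta$ and write $u=\sum\hat u_ke_k$. Then

$$\sum_sR_s(u_s)=\sum_k\hat u_kZ_k,\qquad Z_k=\sum_s(1-r_k)^{N-s}R_s(e_k).$$

On the event just constructed, $|Z_k|\le c\varepsilon n_k^{1/2}$, and always $|Z_k|\le cn^3$. So $E|Z_k|^2\le c\varepsilon^2n_k$.

Translating the trajectory by $y\in G$ preserves its law and multiplies $Z_k$ by $e_k(y)$. The $Z_k$ are therefore orthogonal. Since $\sum|\hat u_k|^2n_k=n\sigma_\beta^2(u)$, part (b) follows. □

## 4. Confidence regions from a single design

By (2), $\sigma^2(f)$ is the minimum value in a ridge regression problem. This suggests estimating it by the corresponding minimum on the observed data. Main effects should cost almost nothing in that regression, so we enlarge the kernel to

$$\Gamma(x,y)=\beta K(x,y)+(1+\beta)\ell^2\sum_{j=1}^d\sum_{k\in\mathbb Z_n}\frac{\exp\{2\pi\mathrm ik(x_j-y_j)/n\}}{1+|k|}.$$

Now let $f$ take values in $\mathbb R^p$. Let $\mathbf F$ be the $n\times p$ matrix with rows $f(Y_i)'$, and let $\boldsymbol\Gamma=(\Gamma(X_i,X_{i'}))$ for the final design. Define

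$$\hat\Sigma_n=\mathbf F'(nI+\boldsymbol\Gamma)^{-1}\mathbf F,$$
$$\Theta_n=\left\{m\in\mathbb R^p:\ n(\hat\mu_n-m)'\hat\Sigma_n^{-1}(\hat\mu_n-m)\le\chi^2_{p,1-\gamma}\right\},$$

where $\chi^2_{p,1-\gamma}$ is the $(1-\gamma)$-quantile of the chi-square distribution with $p$ degrees of freedom. If $\hat\Sigma_n$ is singular, put $\Theta_n=\mathbb R^p$. Let $\Sigma_n$ be the matrix of the quadratic form $a\mapsto\sigma^2(a'f)$. The main effects of $f$ are its conditional means given one coordinate.

**THEOREM 3.** *Let $2\le q\le\infty$. Suppose that $f\in L^q$ is fixed and that $\int f_{\rm rem}f_{\rm rem}'$ is nonsingular. Assume* (I) *or* (II) *with $\varepsilon\to0$, and let $\beta/n^{1-2/q}$ be bounded. Then:*

(a) *$n^{1/2}\Sigma_n^{-1/2}(\hat\mu_n-\mu)$ converges in distribution to $N_p(0,I)$.*

(b) *$\liminf_nP\{\mu\in\Theta_n\}\ge1-\gamma$.*

(c) *If the main effects of $f$ have bounded variation, then $\Sigma_n^{-1/2}\hat\Sigma_n\Sigma_n^{-1/2}\to I$ in probability and $P\{\mu\in\Theta_n\}\to1-\gamma$.*

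REMARK. For bounded $f$, the last assumption on $\beta$ follows from $\varepsilon\to0$. If $f$ is also smooth, then in the setting of Corollary 1 the region has diameter of order $(n\beta)^{-1/2}$. It thus reflects the full gain from annealing, without replicating the design.

PROOF OF THEOREM 3. First let $f$ be scalar and bounded. Write $\Gamma(x,y)=\psi(x)\cdot\psi(y)$, and note that $|\psi|^2\le c(1+\beta)\ell^3\le c\varepsilon^2n$. Let $\hat\mu(\cdot)$ denote averaging over the $Y_i$, and let $\mu(\cdot)$ denote integration. In this case $\hat\Sigma_n$ equals

$$\hat\sigma^2(f)=\min_\omega\left\{\hat\mu\big((f-\omega\cdot\psi)^2\big)+|\omega|^2\right\}.$$

Let $\bar\sigma^2(f)$ be the same minimum with $\mu$ in place of $\hat\mu$. The operator $\Gamma$ equals $\beta K$ on $\mathscr V$, and each $e_k$ with $|k|_0\le1$ is an eigenfunction, with eigenvalue $\Gamma_k$, say. Thus

$$\bar\sigma^2(f)=\sigma^2(f)+\sum_{|k|_0\le1}\frac{|\langle f_G,e_k\rangle|^2}{1+\Gamma_k}.\tag{12}$$

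Let $\omega_0$ attain the minimum defining $\bar\sigma^2$, and put $r=f-\omega_0\cdot\psi$. Then $\omega_0=\mu(r\psi)$ and $\bar\sigma^2=\mu(r^2)+|\omega_0|^2$. At $\omega_0+\delta$ the empirical objective equals

$$\bar\sigma^2+(\hat\mu-\mu)(r^2)-2\delta\cdot(\hat\mu-\mu)(r\psi)+|\delta|^2+\hat\mu\big((\delta\cdot\psi)^2\big).$$

Take $\delta=0$ for an upper bound, and drop the last term for a lower bound. This gives

$$|\hat\sigma^2-\bar\sigma^2|\le|(\hat\mu-\mu)(r^2)|+|(\hat\mu-\mu)(r\psi)|^2 .$$

By Theorem 1 and (3), $E[(\hat\mu-\mu)(u)]^2\le c\|u\|^2/n$ for every $u\in L^2$. Apply this to $r^2$ and to each coordinate of $r\psi$. Since $\|r\|\le\bar\sigma$ and $\|r\|_\infty\le\|f\|_\infty+c\varepsilon n^{1/2}\bar\sigma$, we obtain

$$E|\hat\sigma^2/\bar\sigma^2-1|\le c\theta.\tag{13}$$

Return to vector-valued $f$. Let $a_n$ be any sequence of unit vectors and put $f_n=a_n'f$. By (3) and nonsingularity, $(1+\beta)\sigma^2(f_n)$ is bounded away from zero. We claim that

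$$\frac{n^{1/2}(\hat\mu-\mu)(f_n)}{\sigma(f_n)}\Rightarrow N(0,1),\qquad\frac{\hat\sigma(f_n)}{\bar\sigma(f_n)}\to1\ \text{in probability}.\tag{14}$$

For $q=\infty$ this follows from Theorem 2 and (13). For $q<\infty$, let $f_n^*=f_n1\{|f|>\delta_nn^{1/q}\}$. If $\delta_n\to0$ slowly enough, then
$$\|f_n^*\|^2=o(n^{2/q-1})=o(\sigma^2(f_n)).$$
Now $\sigma$, $\bar\sigma$ and $\hat\sigma$ are seminorms, $\sigma\le\bar\sigma\le\|\cdot\|$, and $E\hat\sigma^2(u)\le E\hat\mu(u^2)\le c\|u\|^2$ by Lemma 2. With Theorem 1, these facts show that $f_n^*$ is negligible in (14). For $f_n-f_n^*$ we have $\theta\le\varepsilon+c^*\delta_n\to0$. So (14) holds.

Take $a_n$ proportional to $\Sigma_n^{-1/2}a$ for fixed $a$. The Cramér–Wold device gives (a).

Let $\bar\Sigma_n$ be the matrix of $a\mapsto\bar\sigma^2(a'f)$. Taking $a_n$ proportional to $\bar\Sigma_n^{-1/2}a$ and polarizing shows that $\bar\Sigma_n^{-1/2}\hat\Sigma_n\bar\Sigma_n^{-1/2}\to I$ in probability. Since $\bar\Sigma_n\ge\Sigma_n$ by (12), part (b) follows.

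Under the hypothesis of (c), summation by parts bounds the discrete Fourier coefficient of each main effect at frequency $k$ by $c^*/(1+|k|)$. The sum in (12) is then at most $c^*/[(1+\beta)\ell]=o(\sigma^2(f_n))$. This proves (c). □

## APPENDIX

PROOF OF LEMMA 1. Put $J=Q_b^{1/2}BQ_b^{1/2}/n$ and $y_m=Q_b^{-1/2}g_m$. Then $y_m=(I-J)^my_0$ and $\|y_m\|=\sigma_b(g_m)$. The spectrum of $J$ lies in $[2/(dn),\,2(1+b)/n]\subset(0,1)$, so

$$\sigma_b(g_m)\le e^{-2m/(dn)}\sigma_b(g).\tag{15}$$

The bound on $\|g_T\|_\infty$ follows, because $\|u\|_\infty\le n^{d/2}(1+b)^{1/2}\sigma_b(u)$ on $\mathscr V$.

Next, $\langle y_m,Jy_m\rangle=\langle g_m,Bg_m\rangle/n$, whence

$$\|y_m\|^2-\|y_{m+1}\|^2=\frac2n\langle g_m,Bg_m\rangle\left[1+O\left(\frac{1+b}n\right)\right].$$

Summation gives the first two sums in the lemma. For the third, apply the Cauchy–Schwarz inequality on consecutive blocks of $n$ indices and use (15).

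Finally, $g_{m+1}=(I-B/n)g_m-(b/n)KBg_m$. The operator $I-B/n$ is a convex combination of $I$ and the $M_j$, so it does not increase the supremum norm. Since $\|Ku\|_\infty^2\le\langle u,Ku\rangle$,

$$\frac bn\|KBg_m\|_\infty\le b^{1/2}\|Jy_m\|\le\frac{b^{1/2}\sigma_b(g)}{m+1}.$$

The last step uses $x(1-x)^m\le1/(m+1)$ on $[0,1]$. Summing over $m$ finishes the proof. □

PROOF OF LEMMA 2. Modify the algorithm so that it accepts with probability $\alpha$ at any step where the bound in Proposition 1(a) fails. The two versions agree with probability at least $1-n^{-20d}$. In the modified version every acceptance probability lies within a factor $1\pm\delta$ of $\alpha$, where $\delta=c\varepsilon/\ell$.

If all acceptance probabilities were $\alpha$, four given rows would form a symmetric Markov chain on at most $n^{4d}$ states. Its transition matrix is $(1-\kappa)I+W$, where $W$ is off-diagonal and $\kappa\le8/n$ is constant. The random transposition walk has spectral gap $2/n$ [Diaconis and Shahshahani (1981)], so this chain has gap at least $1/(dn)$.

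In the modified algorithm, the conditional transition probabilities of the four rows lie between the entries of the nonnegative matrices
$$W_\pm=(1-\kappa\pm\delta\kappa)I+(1\pm\delta)W .$$
Each $W_\pm$ is $1\pm2\delta\kappa$ times a symmetric stochastic matrix with nonnegative spectrum and gap at least $1/(2dn)$. Hence every entry of $W_\pm^T$ is $1+O(\delta\ell+1/n)$ times the uniform probability. This proves the assertion on densities.

Let $\Psi=d^{-1}\sum_j(D_jg)^2$, so that $\alpha\mathbb P\Psi=2\langle g,Bg\rangle$ by (4). Under $\mathbb P$, each of $x,y,x',y'$ is uniform and independent of the event that $x$ and $y$ agree in a given coordinate. Such agreements therefore contribute at most $c\|g\|^2/n$ to $\mathbb P\Psi$. As $\Psi(x,x)=0$, it follows that
$$EU(g)=\mathbb P\Psi+O(\varepsilon\|g\|^2).$$
In $EU(g)^2$, the terms with four distinct rows contribute at most $(1+c\varepsilon)(\mathbb P\Psi)^2$. The others contribute at most $c\|\Psi\|^2/n$. Hence

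$$E[U(g)-\mathbb P\Psi]^2\le c\Delta,\qquad\Delta=\varepsilon\|g\|^4+\|g\|^2\|g\|_\infty^2/n .$$

The density of $r\le4$ distinct rows is within $c\varepsilon$ of $1$ in $L^2$, and $Bg$ has mean zero. Separating distinct from repeated rows in the same way gives
$$E[\nu(Bg)/n]^2\le c\varepsilon\|g\|^2,\qquad E[\nu(Bg)/n]^4\le c\Delta .$$

When the bound in Proposition 1(a) holds, the left side of (5) is $-\nu(Bg)/n+O(\varepsilon U(g)^{1/2})$. Therefore

$$V_s(g)=\alpha U(g)+O\left(\varepsilon U(g)+[\nu(Bg)/n]^2\right).$$

The bound fails with probability at most $n^{-20d}$, and always $V_s(g)\le16n^d\|g\|^2$. The two estimates for $V_s(g)$ follow. □

PROOF OF LEMMA 3. Let $F_1,\dots,F_m$ be positive functions of disjoint sets of rows. Then

$$E_0\prod_iF_i^{1/2}\le\prod_i(E_0F_i)^{1/2}.\tag{16}$$

For one permutation this is due to Carlen, Lieb and Loss (2006) and Barthe, Cordero-Erausquin, Ledoux and Maurey (2011). We recall their argument, which applies unchanged.

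Let $\mathscr L$ generate the process that makes each exchange at rate one. Put $F_{i,t}=e^{t\mathscr L}F_i$ and $Z_t=\prod_iF_{i,t}^{1/2}$. Each $F_{i,t}$ depends on the same rows as $F_i$, so an exchange alters at most two factors. The arithmetic-geometric mean inequality gives
$$\mathscr LZ_t\le Z_t\sum_i\frac{\mathscr LF_{i,t}}{2F_{i,t}}=\partial_tZ_t .$$
Thus $E_0Z_t$ is nondecreasing, and (16) follows as $t\to\infty$.

Put $m=\lfloor n/2\rfloor$ and $\Psi_0=\Psi-E_0\Psi(X_1,X_2)$. Let $\bar\Psi$ be the average of $\Psi_0(X_i,X_{i'})$ over $i\ne i'$. It is also the average of $m^{-1}\sum_{i\le m}\Psi_0(X_{2i-1},X_{2i})$ over all orderings of the rows. By Jensen's inequality and (16),

$$E_0e^{\lambda m\bar\Psi}\le\left[E_0e^{2\lambda\Psi_0(X_1,X_2)}\right]^{m/2}\le\exp(cm\lambda^2\|\Psi\|^2)$$

for $|\lambda|\le1/(4\|\Psi\|_\infty)$. Also $|\bar\Psi-(\mathbb P_n-\mathbb P)\Psi|\le c\|\Psi\|_\infty/n$. Markov's inequality gives the first assertion.

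Next apply (16) with $F_i=e^{2\lambda g(X_i)}$, where $g\in\mathscr V$, and let $\lambda\to0$. This gives $E_0\nu(g)^2\le2n\|g\|^2$, and hence $E_0|S|^2\le2n$. An exchange alters $|S|$ by at most $4$. Revealing the $dn$ entries one at a time, as in Maurey (1979), Azuma's inequality yields
$$P_0\{|S|>(2n)^{1/2}+y\}\le\exp\{-y^2/(32dn)\}.$$
This proves the second assertion. □

PROOF OF LEMMA 5. Inequality (9) is Lemma 3 with $\Psi=d^{-1}\sum_j(D_jg)^2$ and $t=c(1+b)\ell$.

For (10), write $\eta=\eta_b$ and use (8). Its last term is at most $c\eta^2\|g\|$ in modulus. Since $A$ is Lipschitz and $A(z)=e^{-z}A(-z)$,
$$A(q+z)-A(q-z)=-\alpha z+O(z^2+q)\qquad(|z|\le1,\ q\ge0).$$
Symmetrizing under the exchange of $j$th coordinates gives

$$|R_j''(g)|=\tfrac12\left|\mathbb P\big[D_jg\,\{A(q_j+D_jh)-A(q_j-D_jh)+\alpha D_jh\}\big]\right|\le c\eta^2\|g\|.$$

As $\eta^2=(1+b)\ell^2/n$, it remains to bound $R_j'(g)$.

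Put $|\omega|_*=\max_x|\omega\cdot\varphi(x)|$ and $\rho=c(1+b)(\ell/n)^{1/2}$. Under the provisos of the lemma, $h=\omega\cdot\varphi$ with $\omega$ in the nonrandom set
$$\Omega=\{\omega:|\omega|\le\rho,\ |\omega|_*\le\eta\}.$$
We may take the Hilbert space to be finite dimensional. The dual Sudakov inequality [Ledoux and Talagrand (1991), Section 3.3] states that the Euclidean ball of radius $\rho$ is covered by $\exp\{c(\rho E|Z|_*/r)^2\}$ balls of $|\cdot|_*$-radius $r$, where $Z$ is standard normal. Here $E|Z|_*\le c\ell^{1/2}$.

Let $r_m=2^{-m}\eta$ for $0\le m\le m_0=\lceil\log_2n\rceil$. Choose $r_m$-nets of $\Omega$ accordingly, starting with $\{0\}$. The function $F_\omega=A(D_j(\omega\cdot\varphi)+q_j)-\alpha$ satisfies $\|F_\omega-F_{\omega'}\|_\infty\le4|\omega-\omega'|_*$ and $\|F_0\|_\infty\le c\eta$. Taking differences along the nets, we can write

$$F_\omega=\sum_{m=0}^{m_0}F^{(m)}+O(\eta/n),\qquad\|F^{(m)}\|_\infty\le cr_m,$$

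where $F^{(m)}$ belongs to a nonrandom family of at most $\exp(c\rho^2\ell/r_m^2)$ functions.

Put $t_m=c[(1+b)\ell+\rho^2\ell/r_m^2]$ with $c$ large. Apply Lemma 3 with $t=t_m$ to each function

$$\Psi=F^{(m)}D_jg\;1\{|D_jg|\le a(n/t_m)^{1/2}\},$$

where $a=2^k\|g\|$ and $0\le k\le c\ell$. Outside a set of $P_0$-probability $\frac12e^{-bH_0}n^{-40d}$, all of them, for all $j$ and $m$, satisfy
$$|(\mathbb P_n-\mathbb P)\Psi|\le cr_ma(t_m/n)^{1/2}.$$

Since $U(g)\le16n^d\|g\|^2$, one of these values of $a$ is within a factor $2$ of $[\|g\|^2+U(g)]^{1/2}$. For that value, the part removed by the indicator contributes at most

$$cr_m\,\frac{(\mathbb P_n+\mathbb P)(D_jg)^2}{a(n/t_m)^{1/2}}\le cr_ma(t_m/n)^{1/2}.$$

The error $O(\eta/n)$ contributes at most $ca\eta/n$. Summing over $m$ gives

$$|R_j'(g)|\le can^{-1/2}\left[\eta\{(1+b)\ell\}^{1/2}+\rho\ell^{3/2}\right]\le ca(1+b)\ell^2/n .$$

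This proves (10). □
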